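\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Diag}{Diag}

\title{Restricted versus Global Relative Smoothness:\\
Exact and Approximate Convex Extensions}
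\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Toh analyzed the inexact Bregman proximal gradient method under a
relative smoothness condition imposed only on a closed convex set $\X$. We ask
whether this restriction covers new problems, or whether the objective can
always be redefined outside $\X$ so as to be convex and relatively smooth
everywhere, with some finite constant. For the quadratic kernel, we prove that
this is always possible if and only if $\X$ is affine or has dimension at most
one. For the entropy kernel and a compact $\X$, it is always possible if and
only if $\X$ has dimension at most one or is a \emph{simplex} of the form
$\{x\geq0:Ax=b\}$. We then determine the global smoothness constant needed to
approximate the objective on $\X$ within $\eps$. For the quadratic kernel, it is
$(\frac14+o(1))\log(1/\eps)$ on every polytope of dimension at least two. For
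the entropy kernel, it is $\Theta(\log(1/\eps))$ on every convex body in
dimension at least two, but $\Theta(1/\eps)$ on every polytope
$\{x\geq0:Ax=b\}$ that is not a simplex. The last case includes all $m\times n$
transportation polytopes with $m,n\geq3$. On these sets, a relatively smooth
function can be as expensive to smooth globally as a nonsmooth one.
\end{abstract}

\section{Introduction}

Our starting point is the convex composite problem
\begin{equation}\label{mainpro}
\min_{x\in\Q}~P(x)+f(x),
\end{equation}
where $\Q\subseteq\R^n$ is the closure of the domain of a kernel function
$\phi$, the functions $P$ and $f$ are proper closed convex, and $f$ is
differentiable on $\inte\Q$. For a function $h$ differentiable at $x$, write
$\D_h(y,x):=h(y)-h(x)-\ip{\nabla h(x)}{y-x}$. The Bregman proximal gradient
method (BPGM) for \eqref{mainpro} is
\[
x^{k+1}=\mathop{\mathrm{argmin}}_{x\in\Q}
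\big\{P(x)+\ip{\nabla f(x^k)}{x-x^k}+L\D_\phi(x,x^k)\big\}.
\]
Its $\mathcal{O}(1/k)$ rate was established in \cite{bbt,lfn} under the
\emph{relative smoothness} condition
\begin{equation}\label{relsm}
\D_f(y,x)\leq L\D_\phi(y,x),
\end{equation}
which is required there throughout the domain of $\phi$.

In their work on inexact versions of the BPGM, Yang and Toh \cite{yt} require
\eqref{relsm} only on a closed convex set $\X$ that contains the feasible set
and the iterates. They call this \emph{restricted relative smoothness} and
suggest that it widens the scope of the method. For instance,
$\frac12\|x\|^2$ is smooth relative to the entropy on a box, but not on the
whole orthant.

Such examples show that more \emph{functions} are covered. They do not show
that more \emph{problems} are covered, because \eqref{mainpro} does not depend
on the values of $f$ outside $\X$. On the unit simplex, $\frac12\|x\|^2$
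coincides with $\|x\|^2/(2\sum_ix_i)$, which is convex and smooth relative to
the entropy on the whole orthant. This leads to the following question.
\begin{quote}
\emph{For which sets $\X$ does every convex function that is relatively smooth
on $\X$ agree on $\X$ with a convex function that is relatively smooth
everywhere? When this fails, how large a smoothness constant is needed for
agreement within $\eps$?}
\end{quote}
We call $\X$ \emph{removable} if it has the first property. We write
$M_\X(\eps)$ for the worst-case constant in the second question when $L=1$.

\subsection{Contributions}

Our results are the following.
\begin{itemize}
\item[{\bf 1.}] We characterize the removable sets for the quadratic kernel and
the compact removable sets for the entropy kernel (Theorem \ref{thm-class}).
Apart from sets of dimension at most one, they are the affine sets in the first
case and the simplices of the form $\{x\geq0:Ax=b\}$ in the second.

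\item[{\bf 2.}] We identify a local obstruction to extension. It appears when
$\dim\X\geq2$ and $\X$ has a relative boundary point in $\inte\Q$, for any
$C^2$ kernel that is strongly convex on $\X$ (Theorem \ref{thm-local}). It
forces $M_\X(\eps)$ to grow at least logarithmically. We prove matching upper
bounds for the quadratic kernel on compact sets and for the entropy kernel on
convex bodies (Theorem \ref{thm-log}).

\item[{\bf 3.}] We identify a second obstruction, which comes from the graph of
a polytope $\{x\geq0:Ax=b\}$. If a globally entropy-smooth convex function is
affine along each edge, then its vertex values are those of a single affine
function. Under restricted smoothness, the vertex values can be arbitrary. This
gives $M_\X(\eps)=\Theta(1/\eps)$ whenever the polytope is not a simplex
(Theorem \ref{thm-poly}). The lower bound also holds for Burg's kernel.
\end{itemize}
The table collects the rates for compact sets of dimension at least two.

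\begin{center}
\begin{tabular}{lll}
\toprule
kernel & set $\X$ & $M_\X(\eps)$ as $\eps\downarrow0$\\
\midrule
quadratic & any & $\Theta(\log(1/\eps))$\\
quadratic & polytope & $(\frac14+o(1))\log(1/\eps)$\\
entropy & $\{x\geq0:Ax=b\}$, a simplex & $\Theta(1)$\\
entropy & full-dimensional & $\Theta(\log(1/\eps))$\\
entropy & $\{x\geq0:Ax=b\}$, not a simplex & $\Theta(1/\eps)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related works}

For the quadratic kernel, values and gradients prescribed on a set come from a
globally $M$-smooth convex function if and only if every pair of points
satisfies
\begin{equation}\label{interp}
\|\nabla f(x)-\nabla f(y)\|^2\leq2M\D_f(y,x);
\end{equation}
see \cite{thg} and, from the viewpoint of Whitney's extension problem,
\cite{am17,alm}. Convex extensions of higher regularity are studied in
\cite{am19}. Interpolation conditions for relatively smooth functions appear in
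\cite{dtdb}, where the kernel is free to vary, and in Dragomir's thesis
\cite{dragomir} for the entropy kernel. These results decide whether given data
can be extended. Our question is whether smoothness on a convex set forces the
data to pass this test.

The closest earlier work that we know is by Drori \cite{drori}. He constructed
an $L$-smooth convex function on an open convex set that has no convex extension
with the \emph{same} constant $L$. On the other hand, the symmetrized form of
\eqref{interp}, namely cocoercivity of $\nabla f$, does hold on open convex sets
with $M=L$ \cite{pv}. One might therefore expect that only a constant factor is
lost. We show that \emph{no} finite constant suffices, on any closed convex set
of dimension at least two that is not affine. We are not aware of earlier work
on the rates of approximate extension, or on the Bregman version of the
question.

Our upper bounds use known devices: the convex hull of upper models from
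\cite{alm}, and Bregman--Moreau envelopes \cite{bdl}. The construction in
Section \ref{sec-poly} uses the log-sum-exp smoothing of a maximum, as in
\cite{nesterov}, but with a smoothing parameter that depends on the point.

\subsection{Organization}

Section \ref{sec-not} contains the definitions and three supporting lemmas.
Section \ref{sec-pos} gives the positive results. The two obstructions are
developed in Sections \ref{sec-local} and \ref{sec-poly}. Section
\ref{sec-class} assembles the classification and applies it to optimal
transport, and Section \ref{sec-con} concludes.

\section{Notation and preliminaries}\label{sec-not}

The norm $\|\cdot\|$ is Euclidean. The \emph{quadratic kernel} is
$\frac12\|x\|^2$, with $\Q=\R^n$. The \emph{entropy kernel} is
$\sum_ix_i(\log x_i-1)$, with $\Q=\R^n_+$. The letters $c$ and $C$ denote
positive constants that may change from line to line and never depend on $\eps$
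or $M$. The following assumption is in force throughout.

\begin{assumption}\label{assumA}
The kernel $\phi$ and the set $\X$ have the following properties.
\begin{itemize}
\item[{\bf A1.}] $\phi$ is proper closed convex and essentially smooth. It is
$C^2$ with positive definite Hessian on $\inte\Q$, where
$\Q:=\overline{\dom\phi}$.
\item[{\bf A2.}] $\X\subseteq\Q$ is closed and convex, and
$\X\cap\inte\Q\neq\emptyset$.
\end{itemize}
\end{assumption}

In particular, $\ri\X\subseteq\inte\Q$. We call $\X$ a \emph{slice} if
$\X=\aff\X\cap\Q$. We call a function \emph{admissible} if it is proper closed
convex, finite on $\dom\phi$, and differentiable on $\inte\Q$.

\begin{definition}[{\bf Restricted relative smoothness} {\cite[Definition 2.1]{yt}}]
The class $\F_L(\X)$ consists of the admissible functions $f$ that satisfy
\eqref{relsm} for all $x\in\X\cap\inte\Q$ and $y\in\X\cap\dom\phi$.
\end{definition}

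Thus $\F_L(\Q)$ is the class studied in \cite{bbt,lfn}. An admissible $f$ belongs
to $\F_L(\X)$ if and only if $L\phi-f$ is convex on $\X\cap\inte\Q$. Indeed,
\eqref{relsm} is the gradient inequality for $L\phi-f$, and it passes to
boundary points $y$ because closed convex functions are continuous along
segments. Adding an affine function preserves $\F_L(\X)$.

A closed convex function is continuous relative to any polyhedron on which it is
finite \cite[Theorem 10.2]{r70}. Hence, for the quadratic and entropy kernels,
admissible functions are continuous on $\Q$.

\begin{definition}[\bf Removable sets]
The set $\X$ is removable if, for each $f\in\F_1(\X)$, there exist $M<\infty$
and $g\in\F_M(\Q)$ with $g=f$ on $\X\cap\dom\phi$. For $\eps>0$, we set
\[
M_\X(\eps):=\sup_{f\in\F_1(\X)}\inf\big\{M>0:\ \exists\,g\in\F_M(\Q)
\text{ with }|g-f|\leq\eps\text{ on }\X\cap\dom\phi\big\}.
\]
\end{definition}

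For $w\in\inte\Q$, $\gamma\in\R^n$ and $\psi(s):=e^s-1-s$, a direct computation
gives
\begin{equation}\label{RM}
R_M(w,\gamma):=\sup_{z\in\Q}\big\{\ip{\gamma}{z-w}-M\D_\phi(z,w)\big\}
=\begin{cases}
\|\gamma\|^2/(2M)&\text{(quadratic kernel)},\\
M\sum_iw_i\,\psi(\gamma_i/M)&\text{(entropy kernel)}.
\end{cases}
\end{equation}
We shall use three lemmas, which are proved in Appendix \ref{apd}. The second is
a version with a tolerance of the interpolation theorems in
\cite{thg,alm,dragomir}.

\begin{lemma}[\bf Envelopes]\label{lem-env}
Let $\phi$ be the quadratic or the entropy kernel, let $M>0$, and let
$W\subseteq\inte\Q\times\R$ be nonempty and convex. If
$g(z):=\inf_{(w,a)\in W}\{M\D_\phi(z,w)+a\}$ is finite on $\Q$, then
$g\in\F_M(\Q)$.
\end{lemma}

\begin{lemma}[\bf Approximate interpolation]\label{lem-int}
Let $\phi$ be the quadratic or the entropy kernel, $M>0$ and $\eps\geq0$. Let
$f$ be differentiable at the points of a nonempty set $S\subseteq\inte\Q$, and
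put $T_x(z):=f(x)+\ip{\nabla f(x)}{z-x}$. Suppose that
\begin{equation}\label{cond1}
T_x(z)\leq T_y(z)+M\D_\phi(z,y)+\eps,\quad\forall\,x,y\in S,~z\in\Q,
\end{equation}
or, equivalently,
\begin{equation}\label{cond2}
R_M\big(y,\nabla f(x)-\nabla f(y)\big)\leq\D_f(y,x)+\eps,
\quad\forall\,x,y\in S.
\end{equation}
Then there exists $g\in\F_M(\Q)$ with $f-\eps\leq g\leq f$ on $S$.
\end{lemma}

\begin{lemma}[\bf Modulus of continuity]\label{lem-mod}
Let $\phi$ be the entropy kernel, $\X$ be compact and $\bar x\in\ri\X$. There is
a constant $C$ such that every $f\in\F_1(\X)$ with $f(\bar x)=0$ and
$\nabla f(\bar x)=0$ satisfies
\[
|f(x)-f(y)|\leq C\|x-y\|\big(1+\big|\log\|x-y\|\big|\big)
\quad\text{for all distinct }x,y\in\X.
\]
\end{lemma}

\section{Cases in which the restriction can be removed}\label{sec-pos}

In this section, we give two extension theorems. The first lists removable sets.
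The second applies to any compact convex set, provided that $f$ is relatively
smooth on a neighborhood of it.

\begin{theorem}[\bf Affine sets, intervals and simplices]\label{thm-pos}
Let $f\in\F_L(\X)$. In each case below, $f$ agrees on $\X$ with some
$g\in\F_{KL}(\Q)$, where $K$ depends only on $\X$.
\begin{itemize}
\item[{\rm(i)}] $\phi$ is the quadratic kernel, and $\X$ is affine or
$\dim\X\leq1$. Here $K=1$.
\item[{\rm(ii)}] $\phi$ is the entropy kernel, and $\X$ is both a slice and a
simplex. For the unit simplex, $K=1$.
\item[{\rm(iii)}] $\phi$ is the entropy kernel and $\dim\X\leq1$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\X$ is a point, take $g$ constant. If $\dim\X=1$, first continue $f|_\X$ by
its tangent line beyond each endpoint of $\X$ that lies in $\inte\Q$. This gives
a continuous convex function on the slice $\aff\X\cap\Q$, still denoted by $f$,
which is differentiable on the relative interior and for which $L\phi-f$ is
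convex. The constructions below use only these properties, so we may assume that
$\X$ is a slice.

\textit{Statement (i)}. Compose $f$ with the orthogonal projection onto $\X$.

\textit{Statement (ii)}. Let $v^0,\dots,v^d$ be the vertices. Each facet of a
slice lies in a coordinate hyperplane. Hence there are distinct indices
$i_0,\dots,i_d$ with
\begin{equation}\label{private}
v^k_{i_k}>0\quad\text{and}\quad v^l_{i_k}=0~\text{ for }l\neq k.
\end{equation}
The linear functions $\beta_k(x):=x_{i_k}/v^k_{i_k}$ are the barycentric
coordinates on $\X$. For $x\in\R^n_+$, put
\[
s(x):=\sum_k\beta_k(x),\qquad\pi(x):=\sum_k\frac{\beta_k(x)}{s(x)}\,v^k,
\qquad g(x):=s(x)f(\pi(x)),
\]
with $g(x):=0$ when $s(x)=0$. This is a perspective of $f$ composed with a linear
map. It is convex and continuous on $\R^n_+$, differentiable on $\R^n_{++}$, and
equal to $f$ on $\X$.

Let $x,x'\in\R^n_{++}$, with corresponding values $(\beta,s)$ and $(\beta',s')$.
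Put $K_1:=\max_k\|v^k\|_1$ and $K_2:=\min_kv^k_{i_k}$. Writing $\D_\phi$ for the
entropic distance in any dimension, we have
\[
\D_g(x',x)=s'\D_f\big(\pi(x'),\pi(x)\big)
\leq LK_1s'\D_\phi\Big(\frac{\beta'}{s'},\frac{\beta}{s}\Big)
\leq LK_1\D_\phi(\beta',\beta)\leq\frac{LK_1}{K_2}\D_\phi(x',x).
\]
The first inequality combines \eqref{relsm} with the log-sum inequality. The
second follows from
$\D_\phi(\beta',\beta)=s'\D_\phi(\beta'/s',\beta/s)+\D_\phi(s',s)$. For the unit
simplex, $K_1=K_2=1$.

\textit{Statement (iii)}. A bounded one-dimensional slice is covered by (ii). An
unbounded one is a half-line $v+\R_+h$, where $h\geq0$ and $v_i=0<h_i$ for some
$i$. Take $g(x):=f(v+(x_i/h_i)h)$. The log-sum inequality gives
$K=\|h\|_1/h_i$.
\end{proof}

\begin{theorem}[\bf From a neighborhood to the whole domain]\label{thm-margin}
Let $\phi$ be the quadratic or the entropy kernel, $\X$ be compact, and
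$\X_\delta:=\{x\in\Q:\mathrm{dist}(x,\X)\leq\delta\}$ with $\delta>0$. Then every
$f\in\F_L(\X_\delta)$ agrees on $\X$ with some $g\in\F_M(\Q)$, $M<\infty$.
\end{theorem}
\begin{proof}
We verify \eqref{cond1} with $\eps=0$ and $S=\X\cap\inte\Q$. Let $x,y\in S$ and
$z\in\Q$. If $\|z-y\|\leq\delta$, then
$T_x(z)\leq f(z)\leq T_y(z)+L\D_\phi(z,y)$.

Now let $\|z-y\|>\delta$. The function $f$ is bounded on $\X_\delta$, and
$T_x\leq f$ there. Extrapolating along the segment from $x$ to $z$ gives
$T_x(z)\leq C(1+\|z\|)$. The same argument applies to the tangent at $y$ of
$L\phi-f$, which is convex on $\X_\delta$. It gives
$L\phi(z)-L\D_\phi(z,y)-T_y(z)\leq C(1+\|z\|)$. Since $\phi$ is bounded below,
\[
T_x(z)-T_y(z)\leq L\D_\phi(z,y)+C(1+\|z\|).
\]
Let $z'$ be the point of $[y,z]$ at distance $\delta$ from $y$. As
$\D_\phi(\cdot,y)$ is convex and $\phi$ is strongly convex on $\X_\delta$,
\[
\D_\phi(z,y)\geq\delta^{-1}\|z-y\|\,\D_\phi(z',y)\geq c(1+\|z\|).
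\]
So \eqref{cond1} holds with $M=L+C/c$. Lemma \ref{lem-int} gives $g=f$ on $S$,
and hence on $\X$ by continuity.
\end{proof}

\section{Restricted sets with a boundary inside the domain}\label{sec-local}

We now develop the first obstruction, under the following assumption.

\begin{assumption}\label{assumB}
$\X$ is not a slice, $\dim\X\geq2$, and $\phi$ is $\mu$-strongly convex on
$\X\cap\dom\phi$ for some $\mu>0$.
\end{assumption}

We first choose coordinates. A segment from a point of $\X\cap\inte\Q$ to a point
of $(\aff\X\cap\Q)\setminus\X$ leaves $\X$ at a relative boundary point
$p_0\in\inte\Q$. Fix a closed ball $B\subseteq\inte\Q$ with center $p_0$ and
radius $3\rho_0$, and let $\kappa:=\max_B\|\nabla^2\phi\|$. Take
$\bar x\in\ri\X$ within $\rho_0$ of $p_0$. Let $p$ be a nearest point to $\bar x$
on the relative boundary of $\X$, and put $\rho:=\|\bar x-p\|\leq\rho_0$. The
ball of $\aff\X$ with center $\bar x$ and radius $\rho$ lies in $\X$, so the
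hyperplane of $\aff\X$ tangent to it at $p$ supports $\X$.

Let $\xi:=(\bar x-p)/\rho$, and let $\eta\perp\xi$ be a unit vector parallel to
$\aff\X$. Put $t(x):=\ip{\xi}{x-p}$ and $r(x):=\ip{\eta}{x-p}$, and write $(r,t)$
for the point $p+r\eta+t\xi$. Then
\begin{equation}\label{disc}
t\geq0\text{ on }\X,\qquad
(r,t)\in\X\cap B~\text{ if }r^2+t^2\leq2\rho t,\qquad
(0,t)\in B~\text{ if }|t|\leq\rho.
\end{equation}

\subsection{A four-point obstruction}

For $\sigma>0$ and $0<\alpha<\beta\leq1$, define
\begin{equation}\label{block}
h(x):=\sigma\int_\alpha^\beta\big(t(x)-u\,r(x)+\sigma(1-u^2)\big)_+\,
\frac{\mathrm{d}u}{u},\qquad\Lambda:=\log\frac{\beta}{\alpha}.
\end{equation}
This is a superposition of hinge functions. Their kinks are spread out on the
side $t\geq0$ and crowd together just beyond it.

\begin{lemma}\label{lem-block}
The function $h$ is convex and $C^1$ on $\R^n$, with
$\|\nabla h\|\leq2\sigma\Lambda$. Its gradient is $1$-Lipschitz on the half-space
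$\{t\geq0\}$.
\end{lemma}
\begin{proof}
Convexity is clear. For fixed $x$, the polynomial $q(u):=t-ur+\sigma(1-u^2)$ has
at most two roots. By dominated convergence, $h$ is $C^1$ and
\[
\nabla h(x)=\sigma\int_\alpha^\beta\mathbf{1}_{\{q(u)>0\}}\,(\xi-u\eta)\,
\frac{\mathrm{d}u}{u},
\]
which gives the bound on $\|\nabla h\|$. For $t>-\sigma$, the polynomial $q$ has
exactly one positive root $u=u(x)$ and is positive between $0$ and this root.
Implicit differentiation gives $\nabla u=u(\xi-u\eta)/(t+\sigma(1+u^2))$. Hence
$\nabla h$ is locally Lipschitz on $\{t>-\sigma\}$. It is constant on each of the
sets $\{u\leq\alpha\}$ and $\{u\geq\beta\}$, and between them
\[
\nabla^2h=\frac{\sigma(\xi-u\eta)(\xi-u\eta)^\top}{t+\sigma(1+u^2)}.
\]
Since $\|\xi-u\eta\|^2=1+u^2$, this matrix has norm at most $1$ when $t\geq0$.
\end{proof}

For $0<\delta\leq1$, we associate with $h$ four \emph{test points} and one
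exterior point:
\[
p=(0,0),\quad y=(0,\delta\sigma),\quad
x^1=\Big(\frac{3\sigma}{\alpha},\sigma\Big),\quad
x^2=\Big(\frac{6\sigma}{\alpha},4\sigma\Big);\qquad z=(0,-2\sigma).
\]
If $\sigma\leq\rho\alpha^2/7$, then \eqref{disc} shows that the test points lie
in $\X$ and that all five points lie in $B$.

\begin{lemma}\label{lem-four}
Suppose that the five points lie in a convex subset of $\inte\Q$ on which
$\|\nabla^2\phi\|\leq\kappa$. If $g\in\F_M(\Q)$ and $|g-h|\leq\eps$ at the four
test points, where $\eps\geq0$, then
\begin{equation}\label{four}
(2+\delta)\kappa M\geq\Lambda-\frac{8\eps}{\delta\sigma^2}.
\end{equation}
\end{lemma}
\begin{proof}
The integrand in \eqref{block} vanishes at $x^1$ and $x^2$, and
$x^1=(z+x^2)/2$. The convexity of $g$ gives
\[
g(z)\geq2g(x^1)-g(x^2)\geq-3\eps.
\]
On the other hand, $(2+\delta)p=\delta z+2y$. The convexity of $M\phi-g$ gives
\[
\delta g(z)+2g(y)-(2+\delta)g(p)
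\leq M\big(\delta\D_\phi(z,p)+2\D_\phi(y,p)\big)
\leq\delta(2+\delta)\kappa M\sigma^2.
\]
Moreover, $h(p)\leq\sigma^2\Lambda$ and $h(y)=h(p)+\delta\sigma^2\Lambda$, so
$(2+\delta)h(p)-2h(y)\leq-\delta\sigma^2\Lambda$. It follows that
\[
g(z)\leq-\sigma^2\Lambda+(2+\delta)\kappa M\sigma^2+(4+\delta)\eps/\delta.
\]
Comparing the two bounds on $g(z)$ proves \eqref{four}.
\end{proof}

\begin{theorem}[\bf No finite constant suffices]\label{thm-local}
Under Assumption \ref{assumB}, we have the following.
\begin{itemize}
\item[{\rm(i)}] There is a convex $C^1$ function $f$ on $\R^n$, with $\nabla f$
$1$-Lipschitz on $\X$, that agrees on $\X\cap\dom\phi$ with no member of
$\bigcup_{M}\F_M(\Q)$. Since $\mu f\in\F_1(\X)$, the set $\X$ is not removable.
\item[{\rm(ii)}] $M_\X(\eps)\geq c\log(1/\eps)$ for all small $\eps>0$.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{Statement (i)}. Put $\beta_1:=\frac12$, $\alpha_k:=\beta_k\exp(-4^k)$
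and $\beta_{k+1}:=\alpha_k/3$. Choose $\sigma_k>0$ successively so that
$\sigma_k\leq\rho\alpha_k^2/7$ and, for $k\geq2$,
$6\sigma_k/\alpha_k\leq\sigma_{k-1}$. Let $h_k$ be the corresponding function
\eqref{block}, for which $\Lambda_k=4^k$, and set
\[
f:=\sum_{k\geq1}2^{-k}h_k.
\]
The numbers $\sigma_k\Lambda_k$ and $h_k(p)$ are bounded. By Lemma
\ref{lem-block}, the series converges, its gradients converge uniformly, and $f$
has the stated regularity.

Fix $k$ and consider the test points of $h_k$ with $\delta=1$. We claim that, for
$j\neq k$ and $u\in[\alpha_j,\beta_j]$, the expression $t-ur+\sigma_j(1-u^2)$ is
nonnegative at all four points. If $j>k$, then $u\leq\alpha_k/3$, so $ur\leq t$.
If $j<k$, then $u\leq\frac12$ and $r\leq\sigma_j$, so $ur\leq\sigma_j(1-u^2)$.
This proves the claim. Dropping the positive parts, we see that
$\sum_{j\neq k}2^{-j}h_j$ agrees at these points with one affine function $a_k$.

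If $g\in\F_M(\Q)$ agrees with $f$ on $\X\cap\dom\phi$, then
$2^k(g-a_k)\in\F_{2^kM}(\Q)$ agrees with $h_k$ at its test points. Lemma
\ref{lem-four} gives $3\kappa2^kM\geq4^k$. This is impossible for large $k$.

\textit{Statement (ii)}. Take $\sigma=\sqrt\eps$, $\alpha=\sqrt{7\sigma/\rho}$
and $\beta=\delta=1$. Then $\mu h\in\F_1(\X)$. If $g\in\F_M(\Q)$ is within $\eps$
of $\mu h$ on $\X\cap\dom\phi$, then Lemma \ref{lem-four}, applied to $g/\mu$,
gives $3\kappa M/\mu\geq\frac12\log\big(\rho/(7\sqrt\eps)\big)-8/\mu$.
\end{proof}

\begin{remark}[\bf Comments on the interpolation inequality]
By Lemma \ref{lem-int}, Theorem \ref{thm-local}(i) for the quadratic kernel gives
a convex function with Lipschitz gradient on a disc, a square or a half-plane
that violates \eqref{interp} there for every $M$. Thus a convergence proof that
uses \eqref{interp} cannot be transferred to the restricted setting just by
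enlarging the constant in that inequality.
\end{remark}

\subsection{Matching upper bounds}

We next show that the logarithm is the full cost of this obstruction.

\begin{theorem}[\bf Logarithmic cost of approximate extension]\label{thm-log}
Let $\X$ be compact, with diameter $\Delta>0$.
\begin{itemize}
\item[{\rm(i)}] For the quadratic kernel and $0<\eps\leq\Delta^2$, we have
$M_\X(\eps)\leq\frac12+\frac14\log(\Delta^2/\eps)$.
\item[{\rm(ii)}] For the quadratic kernel and a polytope $\X$ with
$\dim\X\geq2$, we have $M_\X(\eps)/\log(1/\eps)\to\frac14$ as
$\eps\downarrow0$.
\item[{\rm(iii)}] For the entropy kernel and $\dim\X=n$, we have
$M_\X(\eps)\leq C\log(1/\eps)$ for all small $\eps>0$.
\end{itemize}
\end{theorem}
\begin{proof}
For a $C^2$ function $F$ and $x,y\in\X$, put $v:=x-y$,
$H_s:=\nabla^2F(y+sv)$ and $m(s):=\ip{v}{H_sv}$. We shall use the identities
\begin{equation}\label{segment}
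\gamma:=\nabla F(x)-\nabla F(y)=\int_0^1H_sv\,\mathrm{d}s,\qquad
\D_F(y,x)=\int_0^1s\,m(s)\,\mathrm{d}s.
\end{equation}

\textit{Statement (i)}. By composing with the projection onto $\aff\X$ at the
end, we may assume that $\X$ has an interior point $\bar x$. Let
$f\in\F_1(\X)$. For $\theta\in(0,1)$, the function
$f((1-\theta)\,\cdot+\theta\bar x)$ is convex and $1$-smooth on a neighborhood of
$\X$. Taking $\theta$ small and mollifying, we obtain a $C^2$ function $F$ with
$0\preceq\nabla^2F\preceq I$ and $|F-f|\leq\eps/2$ on $\X$.

Then $\|H_sv\|^2\leq m(s)\leq\Delta^2$. Put $\tau:=\sqrt\eps/\Delta$. By
\eqref{segment} and the Cauchy--Schwarz inequality,
\[
\|\gamma\|\leq\tau\Delta+\int_\tau^1\sqrt{m(s)}\,\mathrm{d}s
\leq\sqrt\eps+\sqrt{\log(1/\tau)\,\D_F(y,x)}.
\]
Hence $\|\gamma\|^2\leq(1+\log(1/\tau))(\eps+\D_F(y,x))$. This is \eqref{cond2}
for $F$, with $2M=1+\log(1/\tau)$. Lemma \ref{lem-int} gives $g\in\F_M(\Q)$ with
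$F-\eps\leq g\leq F$ on $\X$, and $g+\eps/2$ is within $\eps$ of $f$.

\textit{Statement (ii)}. Choose instead $p$ in the relative interior of a facet,
with $\xi$ the inner unit normal. Then $t\geq0$ on $\X$, and $\X$ contains a
half-disc $\{t\geq0,\ r^2+t^2\leq\rho^2\}$ for some $\rho>0$. For
$\sigma=\sqrt\eps$, $\alpha=8\sigma/\rho$ and $\beta=1$, the test points lie in
this half-disc. Lemmas \ref{lem-block} and \ref{lem-four}, with $\kappa=1$, give
\[
(2+\delta)M_\X(\eps)\geq\log\frac{\rho}{8\sqrt\eps}-\frac8\delta.
\]
Divide by $\log(1/\eps)$, let $\eps\downarrow0$ and then $\delta\downarrow0$, and
combine with (i).

\textit{Statement (iii)}. Fix $\bar x\in\inte\X$ and let $f\in\F_1(\X)$. After
subtracting an affine function, we may apply Lemma \ref{lem-mod}. The constants
below do not depend on $f$. Put $\theta:=\eps^2$. The set
$\X^\theta:=(1-\theta)\X+\theta\bar x$ is at distance at least $c\theta$ from the
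boundary of $\X$. Convexity and Lemma \ref{lem-mod} therefore give
$\|\nabla f\|\leq C\log(1/\eps)$ on a neighborhood of $\X^\theta$.

Mollify $f$ with a radius so small that the result $\tilde f$ retains this bound
and satisfies $|\tilde f-f|\leq\theta$ and
$0\preceq\nabla^2\tilde f\preceq2\nabla^2\phi$ on $\X^\theta$. Let
$F:=\tilde f((1-\theta)\,\cdot+\theta\bar x)$. On $S:=\X\cap\R^n_{++}$, we have
\[
|F-f|\leq C\eps^2\log\tfrac1\eps,\quad
\|\nabla F\|\leq C\log\tfrac1\eps,\quad
0\preceq\nabla^2F\preceq2\nabla^2\phi,\quad
\|\nabla^2F\|\leq C\eps^{-2}.
\]

Let $x,y\in S$ and write $\|w\|_y^2:=\sum_iy_iw_i^2$. From
$0\preceq H_s\preceq2\Diag(y+sv)^{-1}$ we get
$H_s\Diag(y+sv)H_s\preceq2H_s$. Since $y+sv\geq(1-s)y$, it follows that
$\|H_sv\|_y^2\leq2m(s)/(1-s)$. Split the first integral in \eqref{segment} at
$\tau:=\eps^3$ and $1-\tau$. The two end pieces contribute at most $C\eps$, so
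\[
\|\gamma\|_y\leq C\eps+\Big(2\D_F(y,x)\int_\tau^{1-\tau}
\frac{\mathrm{d}s}{s(1-s)}\Big)^{1/2}
\leq C\eps+\sqrt{12\log(1/\eps)\,\D_F(y,x)}.
\]
Take $M=C_1\log(1/\eps)$, with $C_1\geq24$ so large that
$\|\gamma\|_\infty\leq M$ for all $x,y\in S$. Since $\psi(s)\leq s^2$ on
$[-1,1]$,
\[
R_M(y,\gamma)\leq\|\gamma\|_y^2/M\leq\D_F(y,x)+C\eps^2.
\]
Lemma \ref{lem-int} gives $g\in\F_M(\Q)$ with $|g-f|\leq C\eps^2\log(1/\eps)$ on
$S$, and hence on $\X$. This error is at most $\eps$ when $\eps$ is small.
\end{proof}

\section{Polytopes in standard form}\label{sec-poly}

A slice has no relative boundary inside the domain, so Section \ref{sec-local}
does not apply to it. For the quadratic kernel, all slices are removable. In this
section, we show that slices of the orthant carry a different and much stronger
obstruction.

\begin{assumption}\label{assumC}
$\Q=\R^n_+$ and $\phi(x)=\sum_i\phi_0(x_i)$ with
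$\liminf_{t\downarrow0}t\phi_0''(t)>0$. The set $\X=\{x\geq0:Ax=b\}$ is bounded
and $\dim\X\geq2$.
\end{assumption}

This covers the entropy kernel, Burg's kernel $\phi_0(t)=-\log t$, and the
kernels $\phi_0(t)=-t^q$ with $0<q<1$. Let $V$ and $E$ be the sets of vertices
and edges of $\X$. Note that $\ri\X=\X\cap\R^n_{++}$.

\subsection{Functions that are affine along the edges}

We first show that global smoothness ties the edges together.

\begin{lemma}[\bf Rigidity under global smoothness]\label{lem-rigid}
Suppose that Assumption \ref{assumC} holds. Let $f$ be continuous on $\X$ and
affine on each edge. Let $M,\eps>0$, and let $g\in\F_M(\Q)$ satisfy
$|g-f|\leq\eps$ on $\ri\X$. Then there is an affine function $a$ such that
\[
|f(v)-a(v)|\leq C\big(\eps+\sqrt{M\eps}\big),\quad\forall\,v\in V,
\]
where $C$ depends only on $\X$ and $\phi$.
\end{lemma}
\begin{proof}
Put $\omega:=\eps+\sqrt{M\eps}$. Fix $\bar x\in\ri\X$ and write
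$\hat x:=(1-\theta)x+\theta\bar x$, where $\theta\in(0,\frac12)$ is so small that
$|g(\hat x)-f(x)|\leq2\eps$ for all $x\in\X$. Let $[v,w]$ be an edge with
midpoint $m$. Since $f$ is affine on it,
\begin{equation}\label{flat}
\D_g(\hat v,\hat m)+\D_g(\hat w,\hat m)
=g(\hat v)+g(\hat w)-2g(\hat m)\leq8\eps,
\end{equation}
and both terms on the left are nonnegative.

Let $4t_0$ be the smallest positive coordinate of any vertex, and let $i$ be an
index with $v_i>0$. Then $\hat v_i\geq2t_0$. For $|t|\leq t_0$, let $z$ be
obtained from $\hat v$ by adding $t$ to its $i$th coordinate. Since $\phi$ is
separable, $\D_\phi(z,\hat v)\leq Ct^2$ with $C$ independent of $\theta$. Thus
\begin{align*}
0\leq\D_g(z,\hat m)
&=\D_g(z,\hat v)+\D_g(\hat v,\hat m)
+t\big(\partial_ig(\hat v)-\partial_ig(\hat m)\big)\\
&\leq CMt^2+8\eps+t\big(\partial_ig(\hat v)-\partial_ig(\hat m)\big).
\end{align*}
Taking $t=\pm\min\{t_0,\sqrt{\eps/M}\}$, we obtain
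\begin{equation}\label{transport}
|\partial_ig(\hat v)-\partial_ig(\hat m)|\leq C\omega
\quad\text{whenever }v_i>0.
\end{equation}

For each $i$, the vertices with $v_i>0$ induce a connected subgraph of the graph
of $\X$. Indeed, from any vertex there is an edge path along which $x_i$
increases until it reaches the face where $x_i$ is maximal, and the graph of that
face is connected. Applying \eqref{transport} along paths in this subgraph, we
find a number $\gamma_i$ such that $|\partial_ig(\hat m)-\gamma_i|\leq C\omega$
for the midpoint $m$ of every edge on which $x_i$ is not identically zero.

For an edge $[v,w]$, these indices include the support of $v-w$. By \eqref{flat},
\[
\big|g(\hat v)-g(\hat w)-(1-\theta)\ip{\nabla g(\hat m)}{v-w}\big|
=\big|\D_g(\hat v,\hat m)-\D_g(\hat w,\hat m)\big|\leq8\eps.
\]
Hence $|f(v)-f(w)-(1-\theta)\ip{\gamma}{v-w}|\leq C\omega$ for every edge. Summing
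along paths from a fixed vertex $v^0$ proves the lemma with
$a(x):=f(v^0)+(1-\theta)\ip{\gamma}{x-v^0}$.
\end{proof}

Under restricted smoothness, there is no relation among the vertex values.

\begin{lemma}[\bf Flexibility under restricted smoothness]\label{lem-flex}
Suppose that Assumption \ref{assumC} holds. For any real numbers
$(\lambda_v)_{v\in V}$, there exist $L<\infty$ and $f\in\F_L(\X)$ such that $f$
is continuous on $\R^n_+$, affine on each edge of $\X$, and $f(v)=\lambda_v$ for
all $v\in V$.
\end{lemma}
\begin{proof}
\textit{Step 1: the construction}. Let $d(x):=\mathrm{dist}(x,V)$ and $N:=|E|$.
For $e\in E$, let $\ell_e(x)$ be the sum of the coordinates $x_i$ that vanish
identically on $e$. Then $\ell_e>0$ on $\R^n_{++}$ and $\X\cap\{\ell_e=0\}=e$.
Choose an affine function $a_e$ with the prescribed values at the two endpoints
of $e$. There are constants $c,K>0$ such that, for all distinct $e,e'\in E$,
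\begin{equation}\label{twoedges}
\ell_e+\ell_{e'}\geq c\,d\quad\text{and}\quad
|a_e-a_{e'}|\leq K(\ell_e+\ell_{e'})\quad\text{on }\X.
\end{equation}
If $e$ and $e'$ are disjoint, this holds because $\ell_e+\ell_{e'}>0$ on $\X$. If
they share a vertex $v$, the linear function $\ell_e+\ell_{e'}$ is positive at
all other vertices. The convex functions $\|x-v\|$ and $|a_e-a_{e'}|$ vanish at
$v$. So they are bounded by a multiple of $\ell_e+\ell_{e'}$ on $V$, and hence on
$\X$.

For $x\in\R^n_{++}$, define
\[
u_e(x):=a_e(x)-(K+1)\ell_e(x),\qquad
w(x):=\Big(\sum_{e\in E}\frac1{\ell_e(x)}\Big)^{-1},\qquad
f(x):=S\big(u(x),w(x)\big),
\]
where
\[
S(u,w):=w\log\Big(\frac1N\sum_{e\in E}\exp(u_e/w)\Big).
\]
Extend these functions continuously to $\R^n_+$ by setting $w=0$ when some
$\ell_e$ vanishes and $S(u,0):=\max_eu_e$. Put $f=+\infty$ outside $\R^n_+$.

The function $S$ is a perspective, hence jointly convex. If $\pi$ is the
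probability vector proportional to $(\exp(u_e/w))_e$, then
$\partial_wS=-\sum_e\pi_e\log\pi_e-\log N\in[-\log N,0]$. As $w(\cdot)$ is
concave, $f$ is convex. It is $C^\infty$ on $\R^n_{++}$, and so it is admissible.

\textit{Step 2: the values on the edges}. Let $x\in\X$ and let $e_*$ minimize
$\ell_e(x)$. By \eqref{twoedges},
\begin{equation}\label{gap}
u_{e_*}-u_e\geq\ell_e-(2K+1)\ell_{e_*},\quad\forall\,e\in E.
\end{equation}
If $x$ lies on an edge, we can take $e_*$ to be that edge. Then
$\ell_{e_*}=w=0$, and \eqref{gap} gives $f(x)=\max_eu_e(x)=a_{e_*}(x)$, as
required.

\textit{Step 3: the Hessian of $f$}. Let $x\in\ri\X$. Let $j$ maximize $u_e(x)$,
and put $\Gamma_e:=u_j-u_e\geq0$. Since $\ell_{e_*}\leq Nw$, inequality
\eqref{gap} gives $\ell_e\leq\Gamma_e+Cw$ for every $e$, including $e=j$. Adding
the inequalities for $e$ and $j$ and using \eqref{twoedges}, we get
\begin{equation}\label{gap2}
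w+\Gamma_e\geq c\,d(x),\quad\forall\,e\neq j.
\end{equation}
Let dots denote derivatives at $x$ in a unit direction $h$. The quantities
$\dot u_e$, $\dot\ell_e$ and $\dot w=\sum_e(w/\ell_e)^2\dot\ell_e$ are bounded,
and
\[
\ddot f=\frac1w\,\mathrm{Var}_\pi\Big(\dot u_e-\frac{\dot w\,u_e}{w}\Big)
+\partial_wS\cdot\ddot w.
\]
Bound the variance by the second moment about the value at $e=j$. Using
$\pi_e\leq\exp(-\Gamma_e/w)$, the boundedness of $(1+s)^3\exp(-s)$ on $\R_+$, and
\eqref{gap2}, we see that the first term is at most
\[
\frac Cw\sum_{e\neq j}\Big(1+\frac{\Gamma_e}{w}\Big)^2\exp(-\Gamma_e/w)
\leq\sum_{e\neq j}\frac{C}{w+\Gamma_e}\leq\frac{C}{d(x)}.
\]
For the second term, differentiation gives a sum over unordered pairs of edges:
\[
-\ddot w=2\sum_{\{e,e'\}}\frac{w^3}{\ell_e\ell_{e'}}
\Big(\frac{\dot\ell_e}{\ell_e}-\frac{\dot\ell_{e'}}{\ell_{e'}}\Big)^2
\leq\sum_{\{e,e'\}}\frac{C}{\max\{\ell_e,\ell_{e'}\}}\leq\frac{C}{d(x)}.
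\]
Here we used $w\leq\min\{\ell_e,\ell_{e'}\}$ and \eqref{twoedges}. Therefore
$\ip{h}{\nabla^2f(x)h}\leq C/d(x)$.

\textit{Step 4: comparison with the kernel}. Suppose in addition that $Ah=0$, and
let $v$ be a vertex nearest to $x$. If $v_i=0$, then $x_i\leq d(x)$, so
$\phi_0''(x_i)\geq c/d(x)$. Since $v$ is a vertex, no nonzero vector of $\ker A$
vanishes at all such indices. Hence $\sum_{i:v_i=0}h_i^2\geq c$, and
$\ip{h}{\nabla^2\phi(x)h}\geq c/d(x)$. Together with Step 3, this shows that
$L\phi-f$ is convex on $\ri\X$ for some $L$.
\end{proof}

\subsection{The cost of approximate extension}

The two lemmas conflict as soon as the vertices are affinely dependent.

\begin{theorem}[\bf Polytopes other than simplices]\label{thm-poly}
Suppose that Assumption \ref{assumC} holds and that $\X$ is not a simplex.
\begin{itemize}
\item[{\rm(i)}] There exist $f\in\F_1(\X)$ and $c>0$ such that, for all small
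$\eps>0$, every $g\in\F_M(\Q)$ with $|g-f|\leq\eps$ on $\ri\X$ has
$M\geq c/\eps$. In particular, $\X$ is not removable.
\item[{\rm(ii)}] For the entropy kernel, $M_\X(\eps)=\Theta(1/\eps)$.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{Statement (i)}. Choose $\lambda\neq0$ with $\sum_v\lambda_v=0$ and
$\sum_v\lambda_vv=0$, and let $f$ be given by Lemma \ref{lem-flex}. After scaling
$\lambda$ and $f$, we may assume that $L=1$. Every affine function $a$ satisfies
$\sum_v\lambda_va(v)=0$. So Lemma \ref{lem-rigid} gives
\[
0<\sum_v\lambda_v^2=\sum_v\lambda_v\big(f(v)-a(v)\big)
\leq C\big(\eps+\sqrt{M\eps}\big).
\]
For small $\eps$, this forces $M\geq c/\eps$.

\textit{Statement (ii)}. It remains to prove the upper bound. Let
$f\in\F_1(\X)$ be normalized as in Lemma \ref{lem-mod}, so that $f\geq0$. Fix
$w\in\ri\X$ and put $\omega_i:=1+|\log w_i|$. We claim that
\begin{equation}\label{lift}
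|\ip{\nabla f(w)}{h}|\leq C_1\sum_i\omega_i|h_i|,\quad\forall\,h\in\ker A,
\end{equation}
with $C_1$ independent of $f$ and $w$.

An \emph{elementary vector} of $\ker A$ is a nonzero member with minimal support.
There are finitely many up to scaling. Every $h\in\ker A$ is a sum of elementary
vectors whose nonzero entries have the same signs as the corresponding entries of
$h$ \cite{r69}. The right side of \eqref{lift} is additive over such sums, so it
suffices to treat an elementary vector $h$ of norm one. Let
$s:=\min\{w_i:h_i\neq0\}$. Then $w\pm sh\in\X$, and convexity and Lemma
\ref{lem-mod} give $|\ip{\nabla f(w)}{h}|\leq C(1+|\log s|)$. The nonzero entries
of $h$ are bounded away from zero, so \eqref{lift} follows.

By the Hahn--Banach theorem, there is $\gamma\in\R^n$ with
$|\gamma_i|\leq C_1\omega_i$ and $\ip{\gamma}{h}=\ip{\nabla f(w)}{h}$ on
$\ker A$. Let $M\geq2C_1$. Since $\psi(s)\leq s^2\exp(|s|)$, formula \eqref{RM}
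gives
\[
R_M(w,\gamma)\leq\frac{C_1^2}{M}\sum_iw_i\,\omega_i^2\exp(\omega_i/2)
\leq\frac CM.
\]
Hence, for all $z\in\X$ and $w\in\ri\X$,
\[
f(z)\leq f(w)+\ip{\gamma}{z-w}+\D_\phi(z,w)
\leq f(w)+(M+1)\D_\phi(z,w)+\frac CM.
\]
By Lemma \ref{lem-env}, applied to the epigraph of $f$ over $\ri\X$, the function
\[
g(z):=\inf_{w\in\ri\X}\big\{f(w)+(M+1)\D_\phi(z,w)\big\}
\]
belongs to $\F_{M+1}(\Q)$. It satisfies $f-C/M\leq g\leq f$ on $\ri\X$, and hence
on $\X$. Taking $M=C/\eps$ finishes the proof.
\end{proof}

\begin{remark}[\bf Comments on iteration bounds]
Consider minimizing the function in Theorem \ref{thm-poly}(i) over $\X$ with the
entropy kernel. The exact BPGM stays in $\X$, so the restricted theory
\cite[Theorem 3.1]{yt} guarantees accuracy $\eps$ after $\mathcal{O}(1/\eps)$
iterations. If one first replaces $f$ by a uniform $\eps$-approximation in
$\F_M(\Q)$, the usual $\mathcal{O}(M/k)$ bound yields at best
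$\mathcal{O}(1/\eps^2)$. Thus the restricted result cannot be recovered from the
global one in this way.
\end{remark}

\section{Classification and application to optimal transport}\label{sec-class}

We can now answer the first part of our question.

\begin{theorem}[\bf Classification of removable sets]\label{thm-class}
Under Assumption \ref{assumA}, we have the following.
\begin{itemize}
\item[{\rm(i)}] For the quadratic kernel, $\X$ is removable if and only if
$\dim\X\leq1$ or $\X$ is affine.
\item[{\rm(ii)}] For the entropy kernel, a compact $\X$ is removable if and only
if $\dim\X\leq1$ or $\X$ is both a slice and a simplex.
\end{itemize}
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{thm-pos}. Conversely, let $\X$ be removable with
$\dim\X\geq2$. In both cases $\phi$ is strongly convex on $\X$, so Theorem
\ref{thm-local} shows that $\X$ is a slice. In case (i), this means that $\X$ is
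affine. In case (ii), Theorem \ref{thm-poly} shows that $\X$ is a simplex.
\end{proof}

We close with the test problem of \cite[Section 5]{yt}. There the entropy kernel
is used to minimize $\ip{G}{X}+\frac\nu2\|X\|_F^2$, where $G$ is a cost matrix,
over
\[
\Omega:=\big\{X\in\R^{m\times n}_+:X\mathbf{1}=a,~X^\top\mathbf{1}=b\big\}.
\]
Here $a$ and $b$ are positive probability vectors, and the restricted set is the
box $[0,1]^{m\times n}$. The box is not removable. However, the unit simplex lies
between $\Omega$ and the box. By Theorem \ref{thm-pos}(ii), any convex objective
that is $L$-smooth relative to the entropy on the box therefore agrees on
$\Omega$ with a globally $L$-smooth one. For the objective above, this function
is
\[
\ip{G}{X}+\frac{\nu\|X\|_F^2}{2\sum_{ij}x_{ij}}.
\]
So the relative smoothness assumption can be met without a restriction in this
example. (We make no such claim for the additional condition that \cite{yt}
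imposes on the inertial variant.) The situation is different when smoothness is
known only on $\Omega$.

\begin{corollary}\label{cor-ot}
Let $m,n\geq3$ and let $\phi$ be the entropy kernel. Then
$M_\Omega(\eps)=\Theta(1/\eps)$. Moreover, there is $f\in\F_1(\Omega)$ with the
following property. If $\X$ contains the unit simplex, or a neighborhood of
$\Omega$ in $\R^{m\times n}_+$, then no member of $\bigcup_L\F_L(\X)$ agrees with
$f$ on $\Omega$.
\end{corollary}
\begin{proof}
For each $(i,j)$, the face of $\Omega$ on which $x_{ij}=\min\{a_i,b_j\}$ is a
transportation polytope with positive marginals and at least two rows and two
columns. It has at least two vertices. Hence no coordinate is positive at exactly
one vertex, and \eqref{private} shows that $\Omega$ is not a simplex. Theorem
\ref{thm-poly} gives the rate and a function $f$ with no global extension. An
extension of $f$ to $\X$ would yield a global one, by Theorem \ref{thm-pos}(ii)
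or Theorem \ref{thm-margin}.
\end{proof}

\begin{remark}[\bf Comments on infeasible iterates]
The two-point stopping criteria of \cite{yt} allow the next proximal center to be
infeasible, provided that it lies in $\X$. Corollary \ref{cor-ot} shows that this
freedom has a price. If $\X$ must contain every nonnegative matrix near $\Omega$,
then the smoothness assumption covers strictly fewer problems than it does for
the exact method with $\X=\Omega$, however the objective is defined off $\Omega$.
\end{remark}

\section{Concluding remarks}\label{sec-con}

We have shown that restricted relative smoothness is in general strictly weaker
than its global counterpart, even when the objective may be redefined outside the
restricted set and the constant may be enlarged. We listed all exceptions for the
quadratic kernel and all compact exceptions for the entropy kernel. Approximate
extension costs a factor $\log(1/\eps)$ on convex bodies, while for the entropy
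kernel it costs $1/\eps$ on standard-form polytopes other than simplices.

For the entropy kernel, three points remain open. We have not classified the
unbounded removable sets. For lower-dimensional compact sets that are not slices,
we have only the logarithmic lower bound. Finally, our constants depend on $\X$,
and we have not tracked their growth with the dimension.

\appendix
\section{Proofs of supporting lemmas}\label{apd}

\subsection{Proof of Lemma \ref{lem-env}}

For both kernels, $\D_\phi$ is jointly convex. So $g$ is a partial infimum of a
convex function, and is convex. The function $M\phi-g$ is a supremum of affine
functions and is finite on the polyhedron $\Q$. It is therefore convex and
continuous on $\Q$. Hence $g$ is continuous on $\Q$, and it is closed when set to
$+\infty$ elsewhere. At each point of $\inte\Q$, the subdifferentials of $g$ and
$M\phi-g$ add up to a singleton, so $g$ is differentiable there. Thus
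$g\in\F_M(\Q)$.

\subsection{Proof of Lemma \ref{lem-int}}

Conditions \eqref{cond1} and \eqref{cond2} are equivalent because
\[
T_x(z)-T_y(z)=\ip{\nabla f(x)-\nabla f(y)}{z-y}-\D_f(y,x).
\]
For $y\in S$, define $w_y\in\inte\Q$ by
$\nabla\phi(w_y)=\nabla\phi(y)-\nabla f(y)/M$. Then
$T_y+M\D_\phi(\cdot,y)=M\D_\phi(\cdot,w_y)+a_y$ for some $a_y\in\R$. Let $W$ be
the convex hull of the pairs $(w_y,a_y)$, and let $g$ be the envelope in Lemma
\ref{lem-env}. For $x\in S$,
\[
\inf_{z\in\Q}\big\{M\D_\phi(z,w)+a-T_x(z)\big\}
=a-T_x(w)-R_M\big(w,\nabla f(x)\big).
\]
By \eqref{RM}, the right side is affine in $(w,a)$. By \eqref{cond1}, it is at
least $-\eps$ at each $(w_y,a_y)$, and hence on all of $W$. Therefore
\[
T_x-\eps\leq g\leq T_x+M\D_\phi(\cdot,x)\quad\text{on }\Q,
\quad\forall\,x\in S.
\]
So $g$ is finite, $g\in\F_M(\Q)$ by Lemma \ref{lem-env}, and
$f(x)-\eps\leq g(x)\leq f(x)$ for $x\in S$.

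\subsection{Proof of Lemma \ref{lem-mod}}

On $\X$ we have $0\leq f\leq\D_\phi(\cdot,\bar x)\leq C$. Let $\X$ contain the
ball of $\aff\X$ with center $\bar x$ and radius $\rho>0$. It suffices to treat
$\theta:=\|x-y\|/\rho\leq1$. The point $x':=\bar x+(1-\theta)(x-y)/\theta$ lies
in $\X$, and
\[
z:=(1-\theta)x+\theta\bar x=(1-\theta)y+\theta x'.
\]
The convexity of $f$ and of $\phi-f$ on $\X$ gives $f(z)\leq f(y)+C\theta$ and
$(\phi-f)(z)\leq(\phi-f)(x)+C\theta$. Adding these, and using
$\|x-z\|\leq C\theta$ and the modulus of continuity of $t\log t$, we get
\[
f(x)-f(y)\leq\phi(x)-\phi(z)+C\theta\leq C\theta(1+|\log\theta|).
\]
Exchanging $x$ and $y$ gives the result.

\end{document}
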